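\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newenvironment{Proof}
{\begin{trivlist}\item[]{{\sc Proof.}}}{\hfill{$\square$}\noindent\end{trivlist}}

\begin{document}

\title[Nested Boolean combinations for complete simple games]{A note on nested Boolean combinations for complete simple games with few types of voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent \textbf{Abstract:} Kurz \cite{kurz2020note} showed that a complete simple game with $n$ voters and a fixed number $t$ of types of voters is a Boolean combination of polynomially many weighted games. We ask whether the combination can be chosen to be nested, i.e., to be a sequence of weighted games each of which either may pass or may veto a proposal. For two types, $n+2$ weighted games suffice. For each fixed $t\ge 3$ we show that the worst case requires $2^{(1-2/t)n}$ weighted games, up to a polynomial factor in both directions. The lower bound holds for games that are unrestricted Boolean combinations of a number of weighted games depending only on $t$. For unrestricted combinations and fixed $t\ge 2$ we show that the worst case is $n^{t-1}$, up to a factor $O(\log^2 n)$.}

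\section{Introduction}
\noindent
A voting system that is not weighted can still be described by several weighted games. If only intersections are allowed, then the number of games needed is the dimension, see \cite{taylor1999simple}. If intersections and unions may be mixed freely, then it is the Boolean dimension, see \cite{faliszewski2009boolean,o2017growth}. In between lie the \emph{nested} combinations
$$
  v_1\circ_1\big(v_2\circ_2(\cdots(v_{d-1}\circ_{d-1}v_d)\cdots)\big),\qquad \circ_i\in\{\wedge,\vee\}.
$$
Such a combination can be read clause by clause. A clause $v_i\vee{}$ passes the proposal if its quota is met, a clause $v_i\wedge{}$ vetoes it if its quota is missed, and otherwise the next clause is consulted. E.g.\ the Lisbon rules of the Council of the European Union have this form with $d=3$, see \cite{kurz2016dimension}. We call the smallest possible $d$ the nested dimension.

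O'Dwyer and Slinko \cite{o2017growth} proved that complete simple games can have exponential dimension, and Kurz \cite{kurz2020note} proved that two types of voters suffice for this. On the positive side, Kurz showed that a complete simple game with $n$ voters, $t$ types of voters, and $r$ shift minimal winning vectors has Boolean dimension at most $rt\le tn^t$. The recursion in \cite[Definition 2.12]{kurz2020note}, taken literally, generates just the nested combinations, while the explanation that follows it and the proof of the bound $rt$ use arbitrary formulas, as does \cite{o2017growth}. So it is natural to ask whether these bounds, or any polynomial bounds, also hold for nested combinations.

Here we show that a polynomial bound holds precisely for $t\le 2$. For each fixed $t\ge 2$ the largest nested dimension of a complete simple game with $n$ voters and $t$ types is
$$
  2^{(1-2/t)n+O(\log n)},
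$$
see Lemma~\ref{lemma_upper} and Theorem~\ref{thm_main}. For $t\ge 3$ this growth is attained by games for which $r$, and hence the Boolean dimension, is bounded in terms of $t$. We also give explicit complete simple games with $t=4$, $r=2$, Boolean dimension $4$, and exponential nested dimension. Finally, we show that for the Boolean dimension itself and fixed $t\ge2$ the exponent in the bound $tn^t$ can be lowered to $t-1$ and no further.

Nested combinations are linear decision lists with a restriction on the signs of the weights, see \cite{anthony2002decision,turan1997linear} for this model and \cite{podolskii2026alternation} for recent work on it. Exponential lower bounds for linear decision lists have been obtained from the absence of large monochromatic rectangles, see \cite{chattopadhyay2019lower,turan1997linear}. These arguments cannot give our bounds, since every simple game with a fixed number of types has a linear decision list of polynomial length. For the same reason, our results show that the sign restriction can cost an exponential factor, although the function to be computed is monotone. The usual criterion for the dimension, which asks for pairwise incompatible losing coalitions \cite{kurz2016dimension,o2017growth}, does not apply either, because a clause may err on every coalition that an earlier clause has settled. We still trade voters, but we do so repeatedly, and each trade leads to an earlier clause.

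Section~\ref{sec_preliminaries} collects definitions and notation, and Section~\ref{sec_results} contains the statements and their proofs.

\section{Preliminaries}
\label{sec_preliminaries}

We mostly use the notation of \cite{kurz2020note}. The set of voters is $N=\{1,\dots,n\}$, and its subsets are called \emph{coalitions}.

\begin{Definition}
  A \emph{simple game} is a monotone function $v\colon 2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$ and \emph{losing} otherwise. The game is \emph{weighted} if there are weights $w_1,\dots,w_n\ge 0$ and a quota $q>0$ such that $S$ wins exactly if $w(S):=\sum_{i\in S}w_i\ge q$.
\end{Definition}

\begin{Definition}
  Voter $i$ is \emph{at least as desirable} as voter $j$ if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\backslash\{i,j\}$. Two voters are \emph{equivalent} if each is at least as desirable as the other. If there are $t$ equivalence classes, then $v$ has $t$ \emph{types of voters}. The game is \emph{complete} if any two voters are comparable.
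\end{Definition}

Given a partition $N=N_1\cup\dots\cup N_t$ with $n_i=\#N_i$, the \emph{vector} of a coalition $S$ is $\widetilde{m}=\left(\#(S\cap N_1),\dots,\#(S\cap N_t)\right)$. We write $\widetilde{m}\succeq\widetilde{m}'$ if $m_1+\dots+m_i\ge m_1'+\dots+m_i'$ for all $i$. For a complete simple game, with its equivalence classes numbered by decreasing desirability, the $\succeq$-minimal vectors of winning coalitions are called \emph{shift minimal winning vectors}.

Conversely, take any partition and any non-empty set $A$ of vectors of non-empty coalitions. In the game \emph{generated by} $A$, a coalition wins if its vector is $\succeq$ some member of $A$. This is a complete simple game, and each of its equivalence classes is a union of parts $N_i$. If it has exactly $t$ types, then all of its shift minimal winning vectors belong to $A$.

\begin{Definition}
  Let $\wedge$ and $\vee$ denote the pointwise minimum and maximum of games. The \emph{Boolean dimension} of a simple game $v$ is the least number of occurrences of weighted games in a formula over $\wedge$ and $\vee$ that expresses $v$. The \emph{nested dimension} of $v$ is the least $d$ such that
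  $$
    v=v_1\circ_1\big(v_2\circ_2(\cdots(v_{d-1}\circ_{d-1}v_d)\cdots)\big)
  $$
  with weighted games $v_i$ and operations $\circ_i\in\{\wedge,\vee\}$. Allowing only $\wedge$ gives the \emph{dimension}, and allowing only $\vee$ gives the \emph{codimension}.
\end{Definition}

The nested dimension is at least the Boolean dimension and at most the minimum of dimension and codimension. A formula with at most three occurrences of games is nested, up to the order of the operands.

\begin{Example}
  Let $n_1=n_2=2k$, and let $S$ win if $\#(S\cap N_1)\ge k$ or $\#S\ge 2k$. By the proof of \cite[Theorem 3.7]{kurz2020note} the dimension of this game is exponential in $n$. Its nested dimension is at most $2$.
\end{Example}

\begin{Lemma}
  \label{lemma_kurz}
  (\cite[Lemma 3.4]{kurz2020note})\\
  A complete simple game with $t$ types of voters and $r$ shift minimal winning vectors has Boolean dimension at most $rt$.
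\end{Lemma}

It will be convenient to treat the clauses of a nested combination separately.

\begin{Definition}
  A \emph{rule} consists of weights $w_1,\dots,w_n\ge 0$ and a number $q$, and it is either \emph{accepting} or \emph{rejecting}. An accepting rule \emph{applies} to $S$ if $w(S)\ge q$, and a rejecting rule \emph{applies} to $S$ if $w(S)<q$. A sequence of rules is a \emph{rule list} for $v$ if for every coalition $S$ some rule applies, and the first such rule is accepting exactly if $S$ is winning. We denote the position of this first rule by $\rho(S)$.
\end{Definition}

\begin{Lemma}
  \label{lemma_lists}
  If $v$ has nested dimension $d$ and its shortest rule list has length $\ell$, then $d\le \ell\le d+1$.
\end{Lemma}
\begin{Proof}
  Given a nested combination, replace each clause $v_i\vee{}$ by an accepting rule, each clause $v_i\wedge{}$ by a rejecting rule, and $v_d$ by one rule of each kind. Conversely, given a rule list, let $u_i$ be the indicator function of $w(S)\ge q$ for the $i$th rule. Then $v=u_1\circ_1(\cdots\circ_{\ell-1}u_\ell)$, where $\circ_i$ is $\vee$ for accepting and $\wedge$ for rejecting rules. Each $u_i$ is a weighted game or a constant. Simplifying the constants away keeps the formula nested, and at least one game remains since $v$ is not constant.
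\end{Proof}

All of our lower bounds for rule lists rest on the following immediate observation:
\begin{equation}
  \label{eq_descent}
  \text{if rule $\rho(S)$ applies to $T$ and $v(T)\neq v(S)$, then $\rho(T)<\rho(S)$.}
\end{equation}

\section{Results}
\label{sec_results}

By \cite[Lemma 3.1]{kurz2020note}, every simple game is an intersection of weighted games that give equal weights to the voters of one prescribed equivalence class. In a nested combination this can be achieved for two classes at once. The proof is a greedy procedure of the kind commonly used for threshold decision lists, cf.\ \cite{anthony2002decision}, arranged so that no negative weights occur.

\begin{Lemma}
  \label{lemma_upper}
  Let $N_i$ and $N_j$ be two different equivalence classes of a simple game $v$. Then $v$ has a rule list of length at most $(n_i+n_j+2)\cdot 2^{n-n_i-n_j}$ in which the weights of every rule are constant on $N_i$ and on $N_j$. In particular, a simple game with $t\ge 2$ types of voters has nested dimension at most $(n+2)\cdot 2^{(1-2/t)n}$.
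\end{Lemma}
\begin{Proof}
  Put $M=N\backslash(N_i\cup N_j)$, $a(S)=\#(S\cap N_i)$, and $b(S)=\#(S\cap N_j)$. For $Z\subseteq M$, $0\le a\le n_i$, and $0\le b\le n_j$ we use the following rules, in which all weights not mentioned are zero.
  \begin{itemize}
    \item The accepting rule $A(Z,a)$ has weight $1$ on $N_i$, weight $n+1$ on $Z$, and $q=(n+1)\cdot\#Z+a$. It applies to $T$ iff $Z\subseteq T$ and $a(T)\ge a$.
    \item The rejecting rule $R(Z,b)$ has weight $1$ on $N_j$, weight $n+1$ on $M\backslash Z$, and $q=b+1$. It applies to $T$ iff $T\cap M\subseteq Z$ and $b(T)\le b$.
  \end{itemize}
  Start with the empty list, and call a coalition \emph{open} if no rule chosen so far applies to it. As long as there are open coalitions, choose an open coalition $S$ that maximizes $a(S)-b(S)$.

  If $S$ is winning, append $A(S\cap M,a(S))$. An open coalition $T$ to which this rule applies satisfies $T\cap M\supseteq S\cap M$ and $a(T)\ge a(S)$. By the choice of $S$ we get $b(T)\ge b(S)$, so that $T$ is winning. If $S$ is losing, append $R(S\cap M,b(S))$. An open coalition $T$ to which this rule applies satisfies $T\cap M\subseteq S\cap M$ and $b(T)\le b(S)$. Hence $a(T)\le a(S)$, so that $T$ is losing.

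  In both cases the new rule applies to the open coalition $S$, so it has not been used before. Thus the procedure ends with a rule list for $v$ of the stated length. For the last claim, take the two largest classes and apply Lemma~\ref{lemma_lists}.
\end{Proof}

So for $t=2$ the nested dimension is at most $n+2$. Our main aim is to show that the exponent in Lemma~\ref{lemma_upper} is optimal for every $t\ge 3$, even for complete simple games. We will pass back and forth between winning and losing coalitions. In a step from a winning to a losing coalition one class loses a few voters, while all other classes gain many. The rule list largely dictates which class loses, so we need a finite system of vectors that permits almost every choice.

For $x,y\in\mathbb{R}^t$ we write $x<y$ if $x_k<y_k$ for all $k$. Given sets $X,Y\subseteq\mathbb{R}^t$, we say that $x\in X$ and $y\in Y$ are \emph{$i$-adjacent} if $x_i=y_i$ and $x_k<y_k$ for all $k\neq i$. In this case $i$ is called a \emph{label} of $x$ and of $y$. A point is \emph{full} if it has all $t$ labels. The construction below uses maximal lattice free simplices, which were studied by Scarf and others, see e.g.\ \cite{barany1994complex}. The additional point is that the lattice has to be cut down to a finite set without losing too many labels.

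\begin{Lemma}
  \label{lemma_configuration}
  For each $t\ge 3$ there exist an integer $D\ge 1$ and non-empty sets $X,Y\subseteq\{0,\dots,D\}^t$ such that
  \begin{itemize}
    \item[(a)] there are no $x\in X$ and $y\in Y$ with $x<y$;
    \item[(b)] every $y\in Y$ has at least $t-1$ labels; and
    \item[(c)] every $x\in X$ is full, or there are $t-1$ indices $i$ for each of which $x$ is $i$-adjacent to a full point of $Y$.
  \end{itemize}
\end{Lemma}
\begin{Proof}
  It suffices to find finite sets $X,Y\subseteq\mathbb{R}^t$ with these properties, since we may then replace the occurring real numbers by their ranks. Let $e_1,\dots,e_t$ be the unit vectors, $\mathbf{1}$ their sum, and $H=\{z\in\mathbb{R}^t: z_1+\dots+z_t=0\}$.

  \emph{The lattice.} For almost every linear isomorphism $\varphi\colon H\to\mathbb{R}^{t-1}$, each of the vectors $\varphi(e_b-e_a)$ with $a\neq b$ has coordinates that are linearly independent over $\mathbb{Q}$, since only countably many hyperplanes of linear maps have to be avoided. Fix such a map and let $\Lambda=\varphi^{-1}(\mathbb{Z}^{t-1})$. Kronecker's theorem \cite[Chapter 23]{hardy2008introduction} states that $\mathbb{Z}^{t-1}+\mathbb{R}_{\ge 0}\,\theta$ is dense in $\mathbb{R}^{t-1}$ whenever the coordinates of $\theta$ are linearly independent over $\mathbb{Q}$. Hence
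  \begin{equation}
    \label{eq_dense}
    \Lambda+\mathbb{R}_{\ge 0}\,(e_b-e_a)\text{ is dense in $H$ for all }a\neq b.
  \end{equation}
  This remains true if $\Lambda$ is scaled. Since $\{z\in H:z<\mathbf{1}\}$ is bounded, we may assume that it contains no non-zero point of $\Lambda$.

  \emph{Good pairs.} Let $\nu\in H$ have Euclidean norm $1$. We call an ordered pair $(i,a)$ of different indices \emph{good} for $\nu$ if there is a \emph{witness} $z\in\Lambda$ with
  $$
    \langle\nu,z\rangle<0,\qquad z_i<0,\qquad\text{and}\qquad z_k<1\text{ for all }k\neq a.
  $$
  We claim that for some index $j$ one of the following holds:
  \begin{itemize}
    \item[(A)] all pairs $(i,a)$ with $a\neq j$ are good for $\nu$;
    \item[(B)] all pairs $(i,a)$ with $i\neq j$ are good for $\nu$.
  \end{itemize}
  Consider the sets $U_i=\{u\in H:\langle\nu,u\rangle<0,\ u_i<0,\ u<\mathbf{1}\}$, which are open in $H$. If $U_i\neq\emptyset$ and $\nu_a\le\nu_b$ for some $b\neq a$, then $(i,a)$ is good. Indeed, by (\ref{eq_dense}) there are $u\in U_i$ and $s\ge 0$ with $z=u+s(e_a-e_b)\in\Lambda$, and we have $\langle\nu,z\rangle\le\langle\nu,u\rangle$ and $z_k\le u_k$ for all $k\neq a$.

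  If all sets $U_i$ are non-empty, this gives (A), where $\nu_j$ is a largest coordinate of $\nu$. Now suppose that $U_j=\emptyset$. Note that $\nu_k<\nu_i$ implies $\frac12(e_k-e_i)\in U_i$. Also, if $k,l\neq i$ and $\nu_k<\nu_l$, then $\frac12(e_k-e_l)+\eta(e_l-e_i)\in U_i$ for small $\eta>0$. Therefore the coordinates $\nu_k$ with $k\neq j$ are all equal and at least $\nu_j$. They are larger than $\nu_j$ because $\nu\in H\backslash\{0\}$, so that $U_i\neq\emptyset$ for all $i\neq j$. Since the largest coordinate of $\nu$ occurs $t-1\ge 2$ times, every index $a$ has some $b\neq a$ with $\nu_a\le\nu_b$. This gives (B).

  \emph{The set $X$.} Witnesses for $\nu$ are also witnesses for all unit vectors close to $\nu$. By the compactness of the unit sphere of $H$, there are $\gamma,\varepsilon>0$ such that every $\nu$ satisfies (A) or (B) with witnesses for which $\|z\|\le\gamma$ and $\langle\nu,z\rangle\le-\varepsilon$. From now on we use only these witnesses. Put
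  $$
    R=\gamma+\frac{\gamma^2}{2\varepsilon}\qquad\text{and}\qquad X=\{x\in\Lambda:\|x\|\le R\}.
  $$
  Write each $x\in X$ as $x=\|x\|\cdot\nu(x)$ with a unit vector $\nu(x)\in H$, chosen arbitrarily for $x=0$. If $z$ is a witness for $\nu(x)$, then $x+z\in X$. This is clear for $\|x\|\le R-\gamma$, and otherwise we have $\|x+z\|^2\le\|x\|^2-2\varepsilon\|x\|+\gamma^2\le\|x\|^2$.

  \emph{The set $Y$.} Call $y\in(-\infty,R+1]^t$ \emph{free} if there is no $x'\in X$ with $x'<y$. For $x\in X$ and each index $i$ the point $x+\mathbf{1}-e_i$ is free, since otherwise $x'-x$ would be a non-zero lattice point with $x'-x<\mathbf{1}$. The free points that are coordinatewise at least $x+\mathbf{1}-e_i$ form a compact set. Let $y=y(x,i)$ be one of them with maximum coordinate sum. Since $x<y$ is excluded, we have $y_i=x_i$, so that $x$ and $y$ are $i$-adjacent.

  Suppose that $(i,a)$ has a witness $z$ for $\nu(x)$. Then the set of all $x'\in X$ with $x'_k<y_k$ for all $k\neq a$ contains $x+z$. Choose $x'$ in this set with $x'_a$ minimal. Since $y$ is free, we have $y_a\le x'_a\le R$, and raising $y_a$ to $x'_a$ keeps $y$ free. Thus $y_a=x'_a$, i.e., $x'$ and $y$ are $a$-adjacent.

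  If case (A) was used for $\nu(x)$, we put all $t$ points $y(x,i)$ into $Y$. Then $x$ is full, and each of these points has all labels except possibly $j$. If case (B) was used, we put the $t-1$ points $y(x,i)$ with $i\neq j$ into $Y$, and all of them are full. This proves (b) and (c). Property (a) holds since all points of $Y$ are free.
\end{Proof}

We now define the games. Fix $t\ge 3$, take $D$, $X$, and $Y$ from Lemma~\ref{lemma_configuration}, and set
$$
  K=2D+7\qquad\text{and}\qquad c_i=(KD+1)^{i-1}\quad\text{for }1\le i\le t.
$$
None of these objects depends on $n$. Partition $N$ into sets $N_i$ of sizes $n_i\in\{\lfloor n/t\rfloor,\lceil n/t\rceil\}$ and put $h_i=\lfloor n_i/2\rfloor$. For $x\in X$ and $y\in Y$ we define vectors $\widetilde{\alpha}(x)$ and $\widetilde{\beta}(y)$ by
$$
  \alpha_i(x)=h_i+c_i(Kx_i+1)\qquad\text{and}\qquad\beta_i(y)=h_i+c_iKy_i.
$$
We assume that $n$ is so large that $h_i\ge c_i(KD+2)$ for all $i$. In particular, all of these are vectors of coalitions. Let $v^{t,n}$ be the complete simple game generated by $\{\widetilde{\alpha}(x):x\in X\}$.

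Every vector $\widetilde{\beta}(y)$ is losing in $v^{t,n}$. Indeed, by (a) each $x\in X$ has an index $i$ with $y_i\le x_i$, and then
$$
  \sum_{k=1}^i\big(\beta_k(y)-\alpha_k(x)\big)\le KD\sum_{k=1}^{i-1}c_k-c_i=-1.
$$
Moreover, if $x$ and $y$ are $i$-adjacent, then
\begin{equation}
  \label{eq_adjacent}
  \beta_i(y)=\alpha_i(x)-c_i\qquad\text{and}\qquad\beta_k(y)\ge\alpha_k(x)+(K-1)c_k\quad\text{for all }k\neq i.
\end{equation}
We call a coalition \emph{special} if its vector is some $\widetilde{\alpha}(x)$ or some $\widetilde{\beta}(y)$, and \emph{central} if its vector is $(h_1,\dots,h_t)$.

Consider any rule list for $v^{t,n}$. For the rule in position $p$ and each index $i$, fix a set $C_i^p\subseteq N_i$ consisting of $h_i$ voters of largest weight if the rule is accepting, and of $h_i$ voters of smallest weight if it is rejecting. We call the index $i$ \emph{loose} for a special coalition $S$ if
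$$
  \#\big(C_i^{\rho(S)}\backslash S\big)\ge c_i.
$$
Since $\#(S\cap N_i)\ge h_i$, the set $S\cap N_i$ then also contains at least $c_i$ voters outside $C_i^{\rho(S)}$.

\begin{Lemma}
  \label{lemma_descent}
  For every rule list for $v^{t,n}$ and every central coalition $Z$ there is a special coalition $S$ that has at most two loose indices and satisfies $\#\big((Z\cap N_k)\backslash S\big)\le (K-2)c_k$ for all $1\le k\le t$.
\end{Lemma}
\begin{Proof}
  Put $\delta_k(S)=\#\big((Z\cap N_k)\backslash S\big)/c_k$. We construct special coalitions $S_0,S_1,\dots$, where $S_{2s}$ has the vector $\widetilde{\alpha}(x^s)$ and $S_{2s+1}$ has the vector $\widetilde{\beta}(y^s)$. We start with any $x^0\in X$ and any $S_0\supseteq Z$ with the required vector, and we stop as soon as the current coalition has at most two loose indices.

  Suppose that the current coalition $S$ has at least three loose indices, and select three of them. Let $w$ be the weights of rule $\rho(S)$ and abbreviate $C_k=C_k^{\rho(S)}$. Let $\lambda_k$ be a number that weakly separates the weights in $C_k$ from those in $N_k\backslash C_k$. Among the three selected indices let $j$ maximize $c_j\lambda_j$, and call the other two \emph{available}.

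  \emph{Upward step.} Let $S=S_{2s}$, so that the rule is accepting. We choose an available index $i=i_s$ and a point $y^s\in Y$ that is $i$-adjacent to $x^s$, as follows.
  \begin{itemize}
    \item If $x^s$ is full, we choose $i_s\neq i_{s-1}$. (For $s=0$ there is no restriction.)
    \item If $x^s$ is not full, we choose $i_s$ and $y^s$ such that $y^s$ is full. This is possible by (c), since two indices are available.
  \end{itemize}
  Remove $c_i$ voters of $(S\cap N_i)\backslash C_i$ from $S$ and add $c_j$ voters of $C_j\backslash S$. This changes the weight by at least $c_j\lambda_j-c_i\lambda_i\ge 0$. Then, for each $k\neq i$, add further voters of $N_k$ until there are $\beta_k(y^s)$ of them, taking missing members of $Z$ first. By (\ref{eq_adjacent}) at least $(K-2)c_k$ voters are added in this way, and the result $S_{2s+1}$ has the vector $\widetilde{\beta}(y^s)$. We have $w(S_{2s+1})\ge w(S)$. In this step $\delta_i$ grows by at most $1$, and for each $k\neq i$ with $\delta_k(S)\le K-2$ we get $\delta_k(S_{2s+1})=0$.

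  \emph{Downward step.} Let $S=S_{2s+1}$, so that the rule is rejecting. By (b) we can choose an available index $i$ and a point $x^{s+1}\in X$ that is $i$-adjacent to $y^s$. If $y^s$ is full, we choose $i\neq i_s$. Add $c_i$ voters of $C_i\backslash S$ to $S$ and remove $c_j$ voters of $(S\cap N_j)\backslash C_j$. This changes the weight by at most $c_i\lambda_i-c_j\lambda_j\le 0$. Then, for each $k\neq i$, remove voters of $N_k\backslash Z$ until $\alpha_k(x^{s+1})$ voters of $N_k$ remain. This is possible by (\ref{eq_adjacent}) and because $\alpha_k(x^{s+1})\ge h_k=\#(Z\cap N_k)$. The result $S_{2s+2}$ has the vector $\widetilde{\alpha}(x^{s+1})$ and satisfies $w(S_{2s+2})\le w(S)$. In this step each $\delta_k$ grows by at most $1$.

  By (\ref{eq_descent}) every step strictly decreases $\rho$, so the construction stops. It remains to show that $\delta_k\le K-2$ throughout.

  Suppose that $i_s=i_{s+1}=\dots=i_{s+m}=k$, and let $s<s'<s+m$. Since $i_{s'}=i_{s'-1}$, the point $x^{s'}$ is not full, so $y^{s'}$ is full. Hence the downward step from $y^{s'}$ uses an index other than $k$, which gives
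  $$
    x_k^{s'+1}<y_k^{s'}=x_k^{s'}.
  $$
  Thus $x_k^{s+1}>\dots>x_k^{s+m}$ and $m\le D+1$. In other words, at most $D+2$ consecutive upward steps use the index $k$.

  Initially we have $\delta_k=0$. From any moment with $\delta_k=0$, at most $D+2$ upward steps and at most $D+3$ downward steps occur before the construction stops or reaches an upward step with an index other than $k$. During this time $\delta_k\le 2D+5=K-2$, and that upward step resets $\delta_k$ to $0$. The claim follows by induction.
\end{Proof}

\begin{Theorem}
  \label{thm_main}
  For each $t\ge 3$ there is a constant $\kappa=\kappa(t)$ such that for all sufficiently large $n$ the complete simple game $v^{t,n}$ has exactly $t$ types of voters, at most $\kappa$ shift minimal winning vectors, Boolean dimension at most $\kappa$, and nested dimension at least
  $$
    2^{(1-2/t)n}/n^{\kappa}.
  $$
  Consequently, for each fixed $t\ge 2$ the largest nested dimension of a complete simple game with $n$ voters and $t$ types of voters is $2^{(1-2/t)n+O(\log n)}$.
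\end{Theorem}
\begin{Proof}
  Consider a rule list of length $\ell$ for $v^{t,n}$ and put $E=K(D+1)c_t$. Given a central coalition $Z$, take $S$ from Lemma~\ref{lemma_descent} and let $p=\rho(S)$. For every index $k$ we have
  $$
    \#\big((S\cap N_k)\backslash Z\big)=\#(S\cap N_k)-h_k+\#\big((Z\cap N_k)\backslash S\big)\le (KD+1)c_k+(K-2)c_k.
  $$
  If $k$ is not loose for $S$, then $\#(C_k^p\backslash S)<c_k$, and therefore
  \begin{equation}
    \label{eq_close}
    \#\big(C_k^p\backslash Z\big)\le E.
  \end{equation}
  So for every central $Z$ there are a position $p$ and $t-2$ indices $k$ that satisfy (\ref{eq_close}).

  Now choose a central coalition $Z$ uniformly at random, so that the sets $Z\cap N_k$ are independent. For fixed $p$ and $k$, at most $(n_k+1)^{2E}\le n^{2E}$ choices of $Z\cap N_k$ satisfy (\ref{eq_close}). For large $n$ the total number of choices is
  $$
    \binom{n_k}{h_k}\ge\frac{2^{n_k}}{n_k+1}\ge\frac{2^{n/t}}{n}.
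  $$
  The union bound over all positions and all sets of $t-2$ indices yields
  $$
    1\le\ell\cdot\binom{t}{2}\cdot\left(\frac{n^{2E+1}}{2^{n/t}}\right)^{t-2}.
  $$
  By Lemma~\ref{lemma_lists} this gives the lower bound for the nested dimension.

  Suppose that $v^{t,n}$ has fewer than $t$ types. Then either it has one type and is weighted, or two of its equivalence classes together contain at least three of the sets $N_i$. By Lemma~\ref{lemma_upper} the nested dimension is then at most $(n+2)\cdot 2^{(1-3/t)n+3}$, which contradicts the lower bound for large $n$. Hence there are exactly $t$ types and at most $\#X$ shift minimal winning vectors. By Lemma~\ref{lemma_kurz} the Boolean dimension is at most $t\cdot\#X$.

  The last statement follows by combining this with Lemma~\ref{lemma_upper}. For $t=2$ only the upper bound is needed.
\end{Proof}

The same games show that the statement about equal weights in Lemma~\ref{lemma_upper} does not extend to three classes, no matter how long the combination is.

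\begin{Corollary}
  Let $t\ge 3$ and let $n$ be sufficiently large. Every nested combination for $v^{t,n}$ contains a weighted game whose weights are constant on at most two of the equivalence classes.
\end{Corollary}
\begin{Proof}
  Otherwise there is a rule list in which each rule is constant on three classes. Choose a special coalition $S$ with $\rho(S)$ minimal, and take three classes $N_k$ on which rule $\rho(S)$ has constant weights $\lambda_k$. Define $j$ and the available indices as in the proof of Lemma~\ref{lemma_descent}. By (b) and (c), the point belonging to $S$ has an available label. So we can carry out one upward or downward step, now exchanging arbitrary voters of the classes involved. By (\ref{eq_descent}) this contradicts the choice of $S$.
\end{Proof}

A \emph{linear decision list} is a sequence of queries $w(S)\ge q$ with arbitrary real weights, each with an output $0$ or $1$, where the first satisfied query determines the result. A rule list is the special case in which queries with output $1$ have non-negative weights and queries with output $0$ have non-positive weights. Without this restriction, every simple game with $t$ types has a list of length at most $(n+1)^t$. To see this, give the voters of $N_i$ the weight $(n+1)^{i-1}$, so that $w(S)$ determines the vector of $S$, and query the possible values in decreasing order. (For $t=1$ this is the standard list for symmetric functions, see e.g.\ \cite{chattopadhyay2019lower}.) Choosing $t$ large in Theorem~\ref{thm_main} we obtain:

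\begin{Corollary}
  For each $0<\varepsilon<1$ there is a constant $c$ such that, for all sufficiently large $n$, some complete simple game with $n$ voters has Boolean dimension at most $c$, a linear decision list of length at most $n^c$, and nested dimension at least $(2-\varepsilon)^n$.
\end{Corollary}

The constant $\kappa(t)$ comes from a compactness argument, and we have not estimated it. If one is content with a smaller exponent, then two shift minimal winning vectors are enough.

\begin{Proposition}
  \label{prop_explicit}
  Let $k\ge 6$ and $n_i=4^{i-1}(4k-1)$ for $1\le i\le 4$, so that $n=85(4k-1)$. Let $v$ be the complete simple game generated by the two vectors
  $$
    (2k,\,8k-2,\,0,\,0)\qquad\text{and}\qquad(0,\,0,\,42k-10,\,128k-32).
  $$
  Then $v$ has four types of voters, Boolean dimension exactly $4$, and nested dimension at least $2^{k-1}/k-1$.
\end{Proposition}
\begin{Proof}
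  Moving one voter from $N_1$ to $N_2$ or from $N_2$ to $N_3$ in the first vector, or from $N_3$ to $N_4$ in the second, gives a losing vector. So there are four types. Put $h=2k$ and
  $$
    q_i=2\cdot 4^{i-1}+(h-2)\big(1+4+\dots+4^{i-1}\big),
  $$
  i.e., $(q_1,\dots,q_4)=(2k,10k-2,42k-10,170k-42)$. Let $u_i$ be the weighted game in which $S$ wins if $\#\big(S\cap(N_1\cup\dots\cup N_i)\big)\ge q_i$. Then $v=(u_1\wedge u_2)\vee(u_3\wedge u_4)$. Since $2^{k-1}/k-1>3$ and formulas with at most three games are nested, it suffices to prove the bound for the nested dimension.

  Split each $N_i$ into $2h-1$ \emph{blocks} of $4^{i-1}$ voters. We only consider unions of blocks and write them as $S=(S_1,\dots,S_4)$, where $S_i$ is a set of blocks of $N_i$. If $h-2\le\#S_j\le h+1$ for all $j$, then the numbers $\#S_j-h+2$ are digits in base $4$, so that $u_i(S)=1$ iff $\#S_i\ge h$.

  Assume that $v$ has a rule list of length $\ell<2^{k-1}/k$. For each position $p$, let $C_i^p$ now be a set of $k$ blocks of $N_i$ with largest weight in rule $p$. Let $G_i$ be the inclusion graph between the sets of $h$ blocks and the sets of $h-1$ blocks of $N_i$. It is $h$-regular and has $B=\binom{2h-1}{h}$ vertices on each side. For each accepting rule $p$ delete the $h$-sets containing $C_i^p$, and for each rejecting rule $p$ delete the $(h-1)$-sets disjoint from $C_i^p$. A single rule deletes
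  $$
    B\cdot\prod_{s=0}^{k-1}\frac{h-s}{2h-1-s}\le 2^{1-k}B
  $$
  vertices. So at most $h\ell\, 2^{1-k}B<2B$ edges are lost, and more than $(k-1)\cdot 2B$ edges remain. Successively deleting vertices of degree at most $k-1$ therefore leaves a non-empty graph $G_i'$ of minimum degree at least $k$.

  Call the vertices of $G_i'$ \emph{upper} or \emph{lower} according to whether their size is $h$ or $h-1$. Call an $(h+1)$-set \emph{large} if it contains an upper set, and an $(h-2)$-set \emph{small} if it is contained in a lower set. Each set of one of these four kinds belongs to a chain consisting of a small, a lower, an upper, and a large set. Let $\mathcal{F}$ consist of the coalitions $(S_1,\dots,S_4)$ of the following two forms:
  \begin{itemize}
    \item one of the pairs $(S_1,S_2)$ and $(S_3,S_4)$ consists of two upper sets and the other of two small sets; these coalitions are winning;
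    \item each of the two pairs consists of one lower and one large set, in any order; these coalitions are losing.
  \end{itemize}
  This description is invariant under exchanging the two pairs or the two indices of a pair. Choose $S\in\mathcal{F}$ with $p=\rho(S)$ minimal, and let $w$ be the weights of rule $p$.

  Suppose that $S$ is winning, say with $S_1$ and $S_2$ upper. Let $i\in\{1,2\}$. Since $S_i$ was not deleted, there is a block $b_i\in C_i^p\backslash S_i$. As $\#(S_i\cap C_i^p)<k$, some neighbor $S_i\backslash\{a_i\}$ of $S_i$ in $G_i'$ has $a_i\notin C_i^p$, so that $w(a_i)\le w(b_i)$. W.l.o.g.\ $w(a_1)\le w(a_2)\le w(b_2)$. Take a lower set $T_3\supset S_3$ and a large set $T_4\supset S_4$. Then
  $$
    T=\big(S_1\backslash\{a_1\},\,S_2\cup\{b_2\},\,T_3,\,T_4\big)\in\mathcal{F}
  $$
  is losing and $w(T)\ge w(S)$.

  Suppose that $S$ is losing, say with $S_1$ and $S_3$ lower. Let $i\in\{1,3\}$. Since $S_i$ was not deleted, there is a block $b_i\in C_i^p\cap S_i$. As $\#(C_i^p\backslash S_i)<k$, some neighbor $S_i\cup\{a_i\}$ of $S_i$ in $G_i'$ has $a_i\notin C_i^p$. W.l.o.g.\ $w(a_1)\le w(a_3)\le w(b_3)$. Take an upper set $T_2\subset S_2$ and a small set $T_4\subset S_4$. Then
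  $$
    T=\big(S_1\cup\{a_1\},\,T_2,\,S_3\backslash\{b_3\},\,T_4\big)\in\mathcal{F}
  $$
  is winning and $w(T)\le w(S)$.

  In both cases (\ref{eq_descent}) contradicts the choice of $S$. Thus $\ell\ge 2^{k-1}/k$, and Lemma~\ref{lemma_lists} completes the proof.
\end{Proof}

Neither the number of shift minimal winning vectors nor the Boolean dimension can be lowered in Proposition~\ref{prop_explicit}. A complete simple game with one shift minimal winning vector is an intersection of at most $t$ weighted games, see \cite[Proposition 3]{o2017growth}, and a game of Boolean dimension at most $3$ has nested dimension at most $3$.

Finally we return to unrestricted formulas and to the bound $tn^t$ of \cite[Corollary 3.5]{kurz2020note}. The counting argument of \cite{faliszewski2009boolean,kurz2020note} spends at least $n^2$ bits on each weighted game. If the voters are first merged into blocks, then $O(\log^2 n)$ bits suffice for fixed $t$.

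\begin{Proposition}
  \label{prop_boolean}
  For each fixed $t\ge 2$, the largest Boolean dimension of a complete simple game with $n$ voters and $t$ types of voters is $O\big(n^{t-1}\big)$ and $\Omega\big(n^{t-1}/\log^2n\big)$.
\end{Proposition}
\begin{Proof}
  A shift minimal winning vector is determined by its first $t-1$ coordinates. So there are at most $(n+1)^{t-1}$ of them, and Lemma~\ref{lemma_kurz} gives the upper bound.

  For the lower bound, let $n$ be large, put $k=\lfloor\log_2(n/t)\rfloor$, and partition $N$ into $t$ sets $N_i$ with $n_i\ge 2^k$. On $\{0,\dots,2^k-1\}^t$ the function $\sigma(\widetilde{m})=\sum_{i=1}^t(m_1+\dots+m_i)$ takes at most $t^22^k$ values. Hence it has a level set $A$ with $\#A\ge 2^{k(t-1)}/t^2=\Omega(n^{t-1})$. The members of $A$ are non-zero and pairwise incomparable with respect to $\succeq$. So in the game generated by a non-empty set $A'\subseteq A$, the winning members of $A$ are exactly those in $A'$.

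  In each $N_i$ choose disjoint blocks of sizes $1,2,4,\dots,2^{k-1}$. Every member of $A$ is the vector of a union of blocks. Restricting our $2^{\#A}-1$ games to unions of blocks thus gives pairwise different Boolean functions of $kt$ variables. A weighted game restricts to a threshold function of $kt$ variables, and there are at most $2^{(kt)^2}$ such functions, see e.g.\ \cite{muroga1971threshold}. In prefix notation, a formula with at most $s$ occurrences of games has fewer than $2s$ symbols. So if all of our games have Boolean dimension at most $s$, then
  $$
    2^{\#A}-1\le\left(2^{(kt)^2}+3\right)^{2s},
  $$
  which gives $s=\Omega\big(n^{t-1}/\log^2n\big)$. A game in our family with the largest Boolean dimension has exactly $t$ types, since complete simple games with fewer types have Boolean dimension $O(n^{t-2})$.
\end{Proof}

In particular, for two types of voters the worst cases of the Boolean and of the nested dimension both lie between $\Omega(n/\log^2n)$ and $n+2$, whereas for three types they are $n^{2-o(1)}$ and $2^{n/3+O(\log n)}$, respectively. We have not determined the logarithmic factor in Proposition~\ref{prop_boolean} or the polynomial factor in Theorem~\ref{thm_main}.

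\end{document}
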